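\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
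\newcommand{\bV}{\mathbf V}
\newcommand{\bSigma}{\bm\Sigma}
\newcommand{\dtv}{\mathrm d_{\mathrm{TV}}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fr}{\mathrm F}
\DeclareMathOperator*{\E}{\mathbf E}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}

\title{A Short Proof of the SQ Lower Bound\\ for Learning Bounded Covariance GMMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the hardness of learning a mixture of $k$ Gaussians on $\R^d$ whose means are $k^\eps$ apart and whose components share an unknown covariance $\bSigma\preceq\bI$. Diakonikolas, Kane, Pittas, and Zarifis proved a Statistical Query (SQ) lower bound with exponent $\Omega(1/\eps)$ for this task. We give a short, self-contained proof of their theorem. The mixing weights are given by a least-squares formula, and the mixture is hidden in $\R^d$ by repeating one unit vector across blocks of coordinates. The analysis then needs only two classical identities for Hermite polynomials and elementary tail bounds. It also dispenses with one hypothesis of the original theorem and with a factor $e^{-O(k^{2\eps})}$ in its conclusion.
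\end{abstract}

\section{Introduction}\label{sec:intro}

Estimating a Gaussian mixture model (GMM) from data is one of the oldest problems in statistics~\cite{Pea94}, and its high-dimensional version has been studied intensively in computer science since~\cite{Das99}. This paper concerns mixtures $P=\sum_{i=1}^k w_i\cN(\bm\mu_i,\bSigma)$ on $\R^d$ with nearly uniform weights, an unknown common covariance $\bSigma\preceq\bI_d$, and separation $\|\bm\mu_i-\bm\mu_j\|_2\ge k^\eps\gg\sqrt{\log k}$ for $i\neq j$.

Polynomially many samples suffice to learn such a mixture, but the sum-of-squares algorithms for it take time $(dk)^{O(1/\eps)}$~\cite{HL18,KSS18,ST21}. When $\bSigma$ is known to be the identity, polynomial time is achievable already at separation $\log^{1/2+c}k$, for any fixed $c>0$~\cite{LL22}. Diakonikolas, Kane, Pittas, and Zarifis~\cite{DKPZ23} explained the discrepancy by showing that, for unknown $\bSigma$, Statistical Query (SQ) algorithms cannot avoid the exponent $1/\eps$. Their proof combines linear programming duality, hypercontractivity, general results on hidden subspaces, and a long total variation computation. We know of no simpler proof in the literature, and we ask:
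\begin{center}
\emph{Can this lower bound be proved directly, without that machinery?}
\end{center}
We show that it can.

\subsection{Our Results}\label{ssec:results}

\paragraph{SQ Model Basics}
An SQ algorithm~\cite{Kea98,FGR+13} sees no samples. It learns about its input by adaptively calling the following oracle.

\begin{definition}[VSTAT Oracle]
Let $P$ be a distribution on $\R^d$ and let $N>0$. Given a measurable function $q:\R^d\to[0,1]$, called a query, the oracle $\VSTAT(N)$ may return any number within $\max\{1/N,\sqrt{\mathrm{Var}_P[q]/N}\}$ of $\E_P[q]$.
\end{definition}

The parameter $N$ plays the role of sample size, and the number of queries that of running time.

\paragraph{Main Result}
We give a new proof of the following theorem, whose precise form is Theorem~\ref{thm:main}.

\begin{theorem}[Main Result, Informal; cf.~\cite{DKPZ23}]\label{thm:informal}
Suppose that $k^\eps\gg\sqrt{\log k}$ and that $d$ exceeds a large constant power of $k^\eps$. Consider the task of telling $\cN(\mathbf 0,\bI_d)$ from a $k$-GMM with weights above $0.99/k$, common covariance $\bSigma\preceq\bI_d$, and mean separation $k^\eps$. Every SQ algorithm for this task needs $2^{d^{\Omega(1)}}$ queries or a query to $\VSTAT(d^{\Omega(1/\eps)})$.
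\end{theorem}

Theorem~\ref{thm:main} contains the formal statement \cite[Theorem~3.1]{DKPZ23}, including its total variation guarantees, and is stronger in two respects. First, we do not assume $k>(C/\eps)^{1/\eps}$, so all separations down to $C\sqrt{\log k}$ are covered. Second, the oracle parameter there is $d^{\Omega(1/\eps)}e^{-O(k^{2\eps})}$, which is informative only when $\log d\gtrsim\eps k^{2\eps}$, while ours has no exponential factor. That factor is a chi-squared divergence. Diakonikolas, Kane, Ren, and Sun~\cite{DKRS23} have already shown, by a longer and much more general argument, that such divergences can be avoided; here the improvement costs one line. We do not revisit the separate, near-quadratic bound of~\cite{DKPZ23} for separation of order $\sqrt k$.

\subsection{Overview of Techniques}\label{ssec:techniques}

The closest earlier work is~\cite{DKPZ23}, which follows the method of~\cite{DKS17}: find a low-dimensional mixture $A$ that shares its first $t$ moments with the standard Gaussian, and hide it in one of exponentially many subspaces of $\R^d$. We keep this plan. We also keep the idea of~\cite{DKPZ23} of centering the components at $k$ random Gaussian points in dimension $m\approx k^{2\eps}$, which makes them separated. What remains is to choose the weights, to choose the subspaces, and to analyze the resulting family. We do each of these differently.

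\paragraph{Explicit Weights}
In~\cite{DKPZ23}, the weights solve a linear program. Its dual is refuted through uniform convergence of $p$, $p^2$, and $p^4$ over low-degree polynomials $p$, together with hypercontractivity. We instead write the weights down. If $\bM$ is the empirical Gram matrix of the Hermite polynomials of degree at most $t$, then one column of $\bM^{-1}$ yields weights that match $t$ moments identically. They are nearly uniform because $\bM$ is close to the identity, which is a variance computation. The formula is that of least-squares cubature, which goes back to Wilson~\cite{Wil70}. Migliorati and Nobile~\cite{MN22} used it with random nodes and deduced positivity of the weights from $\bM\approx\bI$. We adapt that argument to Gaussian nodes and prove what we need.

\paragraph{One Hidden Vector}
In~\cite{DKPZ23}, the hidden subspaces are in general position. This calls for a packing of subspaces and a correlation lemma for pairs of them, both imported from~\cite{DKPZ21}. The total variation bound then takes a change of variables in a $2m$-dimensional integral, a determinant estimate, and a split into four regions.

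We cut $\R^d$ into $m$ blocks and use the \emph{same} unit vector $\bv$ in each block. The relative position of two such subspaces is described by the single number $\alpha=\bu^\top\bv$. Viewed in the subspace of $\bu$, the mixture hidden along $\bv$ is just $\alpha\by+\sqrt{1-\alpha^2}\,\bz$, with $\by\sim A$ and $\bz$ standard Gaussian. This observation settles both remaining issues. The noise $\bz$ makes it unlikely to land near any of the $k$ centers, which gives the total variation bounds. Moreover, the correlation of two hidden mixtures is a power series in $\alpha$, exactly as in the one-dimensional calculation of~\cite{DKS17}.

Both the entries of $\bM$ and this power series are controlled by one consequence of Mehler's formula, inequality~\eqref{eq:key} below.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Hermite Analysis}

\paragraph{Basic Notation}
We abbreviate $\cN(\mathbf 0,\bI_m)$ to $\cN_m$. The Euclidean, operator, and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_\op$, and $\|\cdot\|_\fr$, and $\dtv$ is total variation distance. Logarithms are natural. For functions on $\R^d$, we set $\langle f,g\rangle=\E_{\cN_d}[fg]$.

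\begin{fact}\label{fact:tails}
Let $\bz\sim\cN_m$ and $\bb\in\R^m$. Each of the events $\|\bz\|_2^2>2m$ and $\|\bz-\bb\|_2^2\le m/2$ has probability at most $e^{-m/11}$.
\end{fact}
\begin{proof}
We have $\E[e^{\|\bz\|_2^2/4}]=2^{m/2}$ and $\E[e^{-\|\bz-\bb\|_2^2/2}]=2^{-m/2}e^{-\|\bb\|_2^2/4}$. By Markov's inequality, the two probabilities are at most $(2/e)^{m/2}$ and $(\sqrt e/2)^{m/2}$, respectively.
\end{proof}

\paragraph{Hermite Analysis}
The normalized Hermite polynomials $h_\ba$, indexed by $\ba\in\{0,1,2,\dots\}^m$, are an orthonormal basis of $L^2(\cN_m)$. Here $h_{\mathbf 0}=1$, and $h_\ba$ has degree $|\ba|=\sum_j a_j$. We use two classical identities, valid for every $\by\in\R^m$:
\begin{align}
\E_{\bz\sim\cN_m}\big[h_\ba(r\by+\sqrt{1-r^2}\,\bz)\big]&=r^{|\ba|}h_\ba(\by) &&(-1\le r\le1),\label{eq:ou}\\
\sum_\ba r^{|\ba|}h_\ba(\by)^2&=(1-r^2)^{-m/2}\exp\Big(\frac{r\|\by\|_2^2}{1+r}\Big) &&(0\le r<1).\label{eq:mehler}
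\end{align}
The first is the eigenfunction property of Gaussian noise~\cite[Section~11.2]{OD14}. The second is Mehler's formula on the diagonal~\cite[Section~6.1]{AAR99}, multiplied over the $m$ coordinates. For $m\ge2$, Bernoulli's inequality gives $(1-m^{-2})^{m/2}\ge1/2$, so the choice $r=1/m$ in~\eqref{eq:mehler} yields
\begin{equation}\label{eq:key}
\sum_\ba m^{-|\ba|}h_\ba(\by)^2\le 2e^{\|\by\|_2^2/m}\;.
\end{equation}

\subsection{Background on the Statistical Query Model}

Nearly uncorrelated alternatives are hard to detect, because one query can rule out only a few of them. This argument is standard~\cite{Szo09,FGR+13}; we include it for completeness.

\begin{lemma}\label{lem:sq}
Let $\cP$ be a finite family of distributions on $\R^d$, where $P\in\cP$ has density $1+g_P$ with respect to $\cN_d$. Let $\beta,\tau>0$, and suppose that $\langle g_P,g_P\rangle\le\beta$ for all $P$ and $|\langle g_P,g_{P'}\rangle|\le\tau^2/2$ for all $P\ne P'$. Consider an algorithm that makes at most $Q$ queries, each to some $\VSTAT(N)$ with $N\le1/\tau$. There are valid oracles such that, for every setting of the algorithm's random bits, its run on $P$ is identical to its run on $\cN_d$ for all but at most $2Q\beta/\tau^2$ members $P\in\cP$.
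\end{lemma}
\begin{proof}
Let the oracle answer $q$ with $\E_{\cN_d}[q]$ if this is within $\tau$ of the true expectation, and with the true expectation otherwise. This is valid because $\tau\le1/N$. For a fixed query $q$, the answer differs from $\E_{\cN_d}[q]$ only on $B=\{P\in\cP:|\langle q,g_P\rangle|>\tau\}$. Let $\sigma_P$ be the sign of $\langle q,g_P\rangle$. By Cauchy--Schwarz and $\langle q,q\rangle\le1$,
\[
|B|^2\tau^2\le\Big\langle q,\sum_{P\in B}\sigma_Pg_P\Big\rangle^2\le\sum_{P,P'\in B}|\langle g_P,g_{P'}\rangle|\le|B|\beta+|B|^2\tau^2/2\;.
\]
Hence $|B|\le2\beta/\tau^2$. Now take the union of these sets over the queries of the run on $\cN_d$.
\end{proof}

\section{Main Result: Proof of Theorem~\ref{thm:informal}}\label{sec:main}

We first state the theorem precisely, along with its consequence for learning.

\begin{theorem}[SQ Lower Bound: Hypothesis Testing]\label{thm:main}
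Let $C$ be a large enough absolute constant. Let the integers $d,k\ge2$ and the real $\eps>0$ satisfy $k^\eps>C\sqrt{\log k}$ and $d>k^{C\eps}$. Then there is a finite family $\cP$ of distributions on $\R^d$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item\label{it:gmm} Each $P\in\cP$ is a mixture $\sum_{i=1}^kw_i\cN(\bm\mu_i,\bSigma)$ with $0.99/k<w_i<1.01/k$, with $\frac18\bI_d\preceq\bSigma\preceq\bI_d$, and with $\|\bm\mu_i-\bm\mu_j\|_2\ge k^\eps$ for $i\ne j$.
\item\label{it:tv} Any two members of $\cP$ are at total variation distance greater than $0.99$ from each other and from $\cN_d$.
\item\label{it:hard} Every SQ algorithm that decides between $P=\cN_d$ and $P\in\cP$ with success probability at least $2/3$ makes more than $2^{d^{1/4}}$ queries or queries $\VSTAT(N)$ for some $N>d^{1/(240\eps)}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[SQ Lower Bound: Density Estimation]\label{cor:density}
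The conclusion of~\ref{it:hard} also holds for every SQ algorithm that, on each $P\in\cP$, outputs with probability at least $2/3$ a distribution $\widehat P$ with $\dtv(P,\widehat P)<1/4$.
\end{corollary}

The low-dimensional ingredient is the following proposition. We deduce the theorem from it now and prove it in Section~\ref{sec:moments}.

\begin{proposition}\label{prop:design}
Let $C$ be a large enough absolute constant, and let the integers $k\ge2$, $t\ge0$, and $m$ satisfy $m\ge C\log k$ and $k\ge m^{4t}$. Then there are points $\bp_1,\dots,\bp_k\in\R^m$ and weights $w_1,\dots,w_k$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item\label{it:geom} $\|\bp_i\|_2^2\le2m$ for all $i$, and $\|\bp_i-\bp_j\|_2^2>m/2$ for all $i\ne j$;
\item\label{it:match} $\sum_iw_i=1$, and $\sum_iw_ih_\ba(\bp_i)=0$ whenever $1\le|\ba|\le t$;
\item\label{it:weights} $|kw_i-1|<0.01$ for all $i$.
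\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $m=\lceil3k^{2\eps}\rceil$ and $t=\lfloor1/(12\eps)\rfloor$. Since $C$ is large, $k^\eps$, $m$, and $d$ exceed any constant that we need. In particular $m\le k^{3\eps}$, and the hypotheses give
\begin{equation}\label{eq:params}
m^{4t}\le k\;,\qquad t\le C\log k\le m\le d^{1/8}\;.
\end{equation}
Take the points and weights of Proposition~\ref{prop:design}, let $\rho=\sqrt{7/8}$, and define
\[
A=\sum_{i=1}^kw_i\,\cN\big(\rho\,\bp_i,\tfrac18\bI_m\big)\;.
\]

\medskip\noindent\textbf{The family.}
Let $n=\lfloor d/m\rfloor\ge d^{7/8}/2$. By Hoeffding's inequality, independent uniform vectors $\bu,\bv\in\{\pm n^{-1/2}\}^n$ have $|\bu^\top\bv|>d^{-1/4}$ with probability at most $2\exp(-d^{3/8}/4)$. A union bound therefore gives a set $S$ of $\lceil\exp(d^{1/3})\rceil$ unit vectors in $\R^n$ with $|\bu^\top\bv|\le d^{-1/4}$ for all distinct $\bu,\bv\in S$.

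For $\bv\in S$, let $\bV_\bv$ be the $m\times d$ matrix whose $j$-th row carries $\bv$ in coordinates $(j-1)n+1,\dots,jn$ and is zero elsewhere. Then, for all $\bu,\bv\in S$,
\begin{equation}\label{eq:scalar}
\bV_\bu\bV_\bv^\top=(\bu^\top\bv)\,\bI_m\;.
\end{equation}
In particular, $\bV_\bv$ has orthonormal rows. Let $\cP=\{P_\bv:\bv\in S\}$, where $P_\bv$ is the law of
\begin{equation}\label{eq:plant}
\bx=\bV_\bv^\top\by+(\bI_d-\bV_\bv^\top\bV_\bv)\,\bm\xi\;,\qquad\by\sim A\text{ and }\bm\xi\sim\cN_d\text{ independent.}
\end{equation}

\medskip\noindent\textbf{Proof of~\ref{it:gmm}.}
The distribution $P_\bv$ is a Gaussian mixture with weights $w_i$, means $\rho\bV_\bv^\top\bp_i$, and common covariance $\bI_d-\frac78\bV_\bv^\top\bV_\bv$, whose eigenvalues are $1/8$ and $1$. The squared distance between two means is $\rho^2\|\bp_i-\bp_j\|_2^2>7m/16\ge k^{2\eps}$.

\medskip\noindent\textbf{Proof of~\ref{it:tv}.}
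Let $T\subset\R^m$ be the union of the closed balls of radius $\sqrt m/2$ around the $k$ points $\rho\,\bp_i$. Fix $\bu\in S$ and consider the event $\bV_\bu\bx\in T$. Under $P_\bu$ we have $\bV_\bu\bx\sim A$, so the event has probability at least $\pr_{\bz\sim\cN_m}[\|\bz\|_2^2\le2m]\ge1-e^{-m/11}$.

Under $P_\bv$ with $\bv\ne\bu$, put $\alpha=\bu^\top\bv$. By~\eqref{eq:scalar} and~\eqref{eq:plant}, $\bV_\bu\bx$ is distributed as
\[
\alpha\by+\sqrt{1-\alpha^2}\,\bz\;,\qquad\by\sim A\text{ and }\bz\sim\cN_m\text{ independent.}
\]
Under $\cN_d$ the same is true with $\alpha=0$. Condition on $\by$. Since $1-\alpha^2\ge1/2$, the event forces $\bz$ into one of $k$ fixed balls of radius $\sqrt{m/2}$, which has probability at most $ke^{-m/11}$ by Fact~\ref{fact:tails}. Thus $\dtv(P_\bu,P_\bv)$ and $\dtv(P_\bu,\cN_d)$ are both at least $1-(k+1)e^{-m/11}>0.99$.

\medskip\noindent\textbf{Proof of~\ref{it:hard}.}
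Let $G$ be the density of $A$ with respect to $\cN_m$. It is bounded, because the components of $A$ have variance less than $1$. By~\eqref{eq:ou}, its Hermite coefficients are
\[
\E_{\by\sim A}[h_\ba(\by)]=\rho^{|\ba|}c_\ba\;,\qquad\text{where}\quad c_\ba=\sum_iw_ih_\ba(\bp_i)\;.
\]
The density of $P_\bv$ with respect to $\cN_d$ is $G(\bV_\bv\bx)$. By~\ref{it:match}, it equals $1+g_\bv$, where $g_\bv(\bx)=\sum_{|\ba|>t}\rho^{|\ba|}c_\ba h_\ba(\bV_\bv\bx)$ in $L^2(\cN_d)$.

Let $\bu,\bv\in S$ and $\alpha=\bu^\top\bv$. For $\bx\sim\cN_d$, identity~\eqref{eq:scalar} shows that $(\bV_\bu\bx,\bV_\bv\bx)$ has the law of $(\by,\alpha\by+\sqrt{1-\alpha^2}\,\bz)$ with independent $\by,\bz\sim\cN_m$. So~\eqref{eq:ou} and orthonormality give
\begin{equation}\label{eq:series}
\langle g_\bu,g_\bv\rangle=\sum_{|\ba|>t}(\rho^2\alpha)^{|\ba|}c_\ba^2\;.
\end{equation}
We bound this series using Jensen's inequality $c_\ba^2\le\sum_iw_ih_\ba(\bp_i)^2$ and $\|\bp_i\|_2^2\le2m$. For $\bu=\bv$, formula~\eqref{eq:mehler} with $r=7/8$ gives
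\[
\langle g_\bv,g_\bv\rangle\le(64/15)^{m/2}e^m\le e^{2m}\;.
\]
For $\bu\ne\bv$ we have $m|\alpha|\le d^{-1/8}$, and~\eqref{eq:key} gives
\[
|\langle g_\bu,g_\bv\rangle|\le(m|\alpha|)^{t+1}\sum_\ba m^{-|\ba|}c_\ba^2\le2e^2d^{-(t+1)/8}\le\tfrac12\,d^{-(t+1)/10}\;.
\]
Hence Lemma~\ref{lem:sq} applies with $\beta=e^{2m}$ and $\tau=d^{-(t+1)/20}$. Note that $1/\tau\ge d^{1/(240\eps)}$.

Suppose that an algorithm makes at most $Q=2^{d^{1/4}}$ queries, all with $N\le d^{1/(240\eps)}$. By~\eqref{eq:params},
\[
2Q\beta/\tau^2\le\exp(O(d^{1/4}))\le|\cP|/100\;.
\]
So, for a uniformly random $P\in\cP$, its runs on $P$ and on $\cN_d$ coincide with probability at least $0.99$. If it answers ``$\cN_d$'' with probability at least $2/3$ on $\cN_d$, then it gives that answer with probability at least $2/3-0.01>1/3$ on some $P\in\cP$. It therefore does not solve the testing problem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
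For an algorithm with the same query budget, the runs on a uniformly random $P\in\cP$ and on $\cN_d$ again coincide with probability at least $0.99$. The output of the run on $\cN_d$ is independent of $P$, and by~\ref{it:tv} it is within $1/4$ of at most one member of $\cP$. The average success probability is therefore at most $0.01+1/|\cP|<2/3$.
\end{proof}

\subsection{Moment Matching: Proof of Proposition~\ref{prop:design}}\label{sec:moments}

Draw $\bp_1,\dots,\bp_k$ independently from $\cN_m$. By Fact~\ref{fact:tails} and a union bound, \ref{it:geom} fails with probability at most $k^2e^{-m/11}\le1/4$. If $t=0$, uniform weights finish the proof, so assume $t\ge1$.

Let $\bH(\by)$ be the column vector $(h_\ba(\by))_{|\ba|\le t}$. By~\eqref{eq:key},
\begin{equation}\label{eq:H}
\|\bH(\by)\|_2^2\le2m^te^{\|\by\|_2^2/m}\;.
\end{equation}
Consider the Gram matrix $\bM=\frac1k\sum_i\bH(\bp_i)\bH(\bp_i)^\top$. It is an average of $k$ independent matrices, each of which has mean $\bI$ by orthonormality. Therefore
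\[
\E\|\bM-\bI\|_\fr^2\le\frac{\E\|\bH(\bp_1)\|_2^4}{k}\le\frac{4m^{2t}}k\,\E\big[e^{2\|\bp_1\|_2^2/m}\big]=\frac{4m^{2t}}k\Big(1-\frac4m\Big)^{-m/2}\le64\,m^{-2t}\;,
\]
where the last step uses $k\ge m^{4t}$ and $m\ge8$. By Markov's inequality, $\|\bM-\bI\|_\fr\le16m^{-t}$ with probability at least $3/4$. Fix points for which both this bound and~\ref{it:geom} hold. Since $16m^{-t}\le1/2$, the matrix $\bM$ is invertible and $\|\bM^{-1}-\bI\|_\op\le32m^{-t}$.

Let $\be$ be the standard basis vector indexed by $\ba=\mathbf 0$, so that $\bH(\by)^\top\be=1$ for all $\by$. Define
\[
w_i=\frac1k\,\bH(\bp_i)^\top\bM^{-1}\be\;.
\]
Then $\sum_iw_i\bH(\bp_i)=\bM\bM^{-1}\be=\be$, which is~\ref{it:match}. Finally, \eqref{eq:H} and~\ref{it:geom} give $\|\bH(\bp_i)\|_2\le4m^{t/2}$, so
\[
|kw_i-1|=\big|\bH(\bp_i)^\top(\bM^{-1}-\bI)\,\be\big|\le128\,m^{-t/2}<0.01\;,
\]
because $t\ge1$ and $m\ge C\log2$ is large. This is~\ref{it:weights}.\qed

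\end{document}
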